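\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\WL}{$\delta$-$k$-\textsf{WL}\xspace}
\newcommand{\LWL}{$\delta$-$k$-\textsf{LWL}\xspace}
\newcommand{\PWL}{$\delta$-$k$-\textsf{LWL}$^+$\xspace}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\FF}{\mathbb F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\scope}{scope}
\DeclareMathOperator{\site}{site}
\DeclareMathOperator{\Sim}{Sim}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

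\title{Weisfeiler and Leman go local:\\ Tight bounds on the price in rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse higher-order graph kernels and neural networks replace the global aggregation of the $k$-dimensional Weisfeiler-Leman algorithm by aggregation along edges. Morris, Rattan, and Mutzel proved that their local \PWL eventually distinguishes the same connected graphs as the global \WL. Their theorem and its later extensions concern stable colorings, whereas a learning method runs for a fixed number of rounds. We determine how many local rounds are needed to match $r$ global ones. The plain local algorithm \LWL needs only $O(r^2)$ rounds for $k=2$ and $O(2^r)$ rounds for $k\ge3$, on all graphs and regardless of their size. Both bounds are optimal, even on connected graphs of bounded degree. More generally, for every fixed $k\geq 2$, we find the worst-case number of local rounds, up to a constant factor, as a joint function of $r$, the number of vertices, and the diameter. The upper bound does not use the extra counters of the \PWL, and the lower bound holds in their presence. Both transfer to the depth of the corresponding neural architectures.
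\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) distinguish at most the graphs that the $1$-dimensional Weisfeiler-Leman algorithm distinguishes~\cite{Mor19,Xu19}. Stronger methods color $k$-tuples of vertices. In the $k$-\textsf{WL}, and in its stronger variant \WL~\cite{Mal14}, a tuple collects the colors of all tuples that differ from it in one entry. Morris, Rattan, and Mutzel~\cite{MRM20} introduced the local \LWL, in which an entry may only be replaced by one of its neighbors. Their main theorem states that an extension of it by certain global counters, the \PWL, is as powerful as the \WL on connected graphs.

This equivalence holds once both algorithms have converged. However, the number of rounds is the depth of a network and a factor in the cost of a kernel, and it is usually chosen independently of the input. Morris et al.\ note that the local algorithm may converge more slowly, but do not quantify this. Their theorem leaves open whether any fixed number of local rounds matches, say, five global rounds on all graphs.

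\xhdr{Present work}
We strengthen their theorem to a round-by-round simulation and prove that the simulation is optimal (Theorem~\ref{main}). It applies to the plain \LWL and to disconnected graphs, and its cost is bounded by a function of $k$ and the number $r$ of global rounds alone. For large $r$, the overhead becomes additive. Our bounds match in all three parameters: $r$, the number $n$ of vertices, and the diameter. Table~\ref{overview} shows the result for unrestricted diameter.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Dimension & Global rounds & Local rounds in the worst case\\
\midrule
$k=2$ & $r\le n$ & $\Theta(r^2)$\\
 & $n\le r$ & $\Theta(n^2)$\\
\midrule
$k\ge3$ & $r\le\log n$ & $\Theta(2^r)$\\
 & $\log n\le r\le n^{k-2}$ & $\Theta(n\,(r-\log n+1))$\\
 & $n^{k-2}\le r\le n^{k-1}$ & $\Theta(n^{k-1})$\\
 & $n^{k-1}\le r$ & $\Theta(\min\{r,n^k\})$\\
\bottomrule
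\end{tabular}
\caption{Rounds that the \LWL (or the \PWL) needs to distinguish all pairs of graphs with at most $n$ vertices that the \WL distinguishes within $r$ rounds. Both $n$ and $r$ exceed a constant depending on $k$.}\label{overview}
\end{table}

\xhdr{Related work}
The closest work is by Zhang et al.~\cite{Zha23}, who showed for $k=2$ that local aggregation can express global aggregation, so that the counters are unnecessary in the limit. Zhang et al.~\cite{Zha24} carried this over to higher orders and characterized the stable \LWL by homomorphism counts; see also~\cite{ZZ24}. We therefore do not claim the equivalence of the \LWL and the \WL in the limit as new. To our knowledge, neither a simulation whose cost is independent of the graphs nor a lower bound on the slowdown was known. Sparser variants with less power are studied in~\cite{Mor22}.

A second line of work bounds the number of rounds of the folklore $k$-\textsf{WL} in terms of $n$~\cite{Fur01,BN16,LPS19,GLN23,GLNS23}. For $k\ge2$ this number is now known to be $\Theta(n^{k-1})$. The upper bound is due to D\"oring and Neuen~\cite{DN26}, and the lower bound for $k\ge3$ to Curticapean et al.~\cite{CLNS26}. These results concern a single algorithm. We need graphs on which one algorithm is fast while an equally powerful one is slow.

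Our proofs borrow several ideas. Lemma~\ref{split} is a locality argument in the tradition of Hanf and Gaifman, see~\cite{Lib04}. Recovering a global multiset distance by distance, as in Lemma~\ref{gather}, goes back to~\cite{Zha23}. Lemma~\ref{chain} is from~\cite{DN26}, which builds on~\cite{LPS19,GLN23}. Our graphs encode parity equations as in~\cite{CFI92}. Their one-way gates are related to those of~\cite{Gro99,BN16,GLN23}, and a counter with a checksum also drives the lower bound of~\cite{CLNS26}. The new step in the construction is to distribute the counter over $k+1$ distant sites, which $k$ entries cannot occupy at once.

\section{Preliminaries}

Fix $k\ge2$. Constants hidden in $O$, $\Omega$, and $\Theta$ depend only on $k$. Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\oms\dots\cms$ is a multiset. A statement in square brackets stands for its truth value. Graphs are finite, nonempty, simple, and undirected, and may have vertex labels. We write $N(v)$ for the neighborhood of $v$. Vertices in different components have distance $\infty$.

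\xhdr{Vertex refinement algorithms}
For $\bv\in V(G)^k$, let $\phi_j(\bv,u)$ be the tuple $\bv$ with its $j$th entry set to $u$. The \WL, \LWL, and \PWL compute colorings $C_i$, $L_i$, and $L_i^+$, respectively. All three start from the isomorphism type of $\bv$, which records the labels, equalities, and edges among its entries. The updates are
\begin{align*}
C_{i+1}(\bv)&=\Big(C_i(\bv),\ \big(\oms (C_i(\phi_j(\bv,u)),[u\in N(v_j)])\mid u\in V(G)\cms\big)_{j\in[k]}\Big),\\
L_{i+1}(\bv)&=\Big(L_i(\bv),\ \big(\oms L_i(\phi_j(\bv,u))\mid u\in N(v_j)\cms\big)_{j\in[k]}\Big),\\
L^+_{i+1}(\bv)&=\Big(L^+_i(\bv),\ \big(\oms (L^+_i(\phi_j(\bv,u)),\#_i^j(\bv,u))\mid u\in N(v_j)\cms\big)_{j\in[k]}\Big),
\end{align*}
where $\#_i^j(\bv,u)$ is the number of $u'\in V(G)$ with $L_i^+(\phi_j(\bv,u'))=L_i^+(\phi_j(\bv,u))$.

\xhdr{Comparing the variants}
As in a kernel or a GNN, each graph is processed on its own, and colors are comparable across graphs. An algorithm \emph{distinguishes $G$ and $H$ within $r$ rounds} if its color histograms on $V(G)^k$ and $V(H)^k$ differ after round $r$.\footnote{The definition in~\cite{MRM20} runs the algorithm on the disjoint union of $G$ and $H$. This does not affect the \LWL. It cannot strengthen the \WL, since in each round color-preserving bijections $V(G)\to V(H)$ and $V(H)\to V(G)$ combine to one of the union. So our upper bound also covers that definition.}
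A color \emph{determines} a quantity if tuples of equal color agree on it. By induction, $C_i$ determines $L_i^+$, and $L_i^+$ determines $L_i$.

If $C_{t+1}(\bv)=C_{t+1}(\bw)$, then for all $j$ and $u$ there is a vertex $u'$ with $C_t(\phi_j(\bv,u))=C_t(\phi_j(\bw,u'))$ and $[u\in N(v_j)]=[u'\in N(w_j)]$. We call the passage to these two tuples \emph{moving} entry $j$ to $u$. For $L_{t+1}$, such a move is available when $u\in N(v_j)$.

\section{Rounds of the local $\delta$-$k$-dimensional Weisfeiler-Leman algorithm}

Let $\rho_i=i+1$ if $k=2$, and $\rho_i=2^i$ if $k\ge3$. Put $e=\max\{1,k-2\}$ and
\[
\beta(n,D,r)=\min\Big\{\ \sum_{i=0}^r\min\{\rho_i,D\},\quad r+Dn^{e},\quad n^k\ \Big\}.
\]
The following theorem shows that $\beta$ is the cost of locality.

\begin{theorem}\label{main}
For every $k\ge2$ there is a constant $c_k$ such that the following holds for all integers $r\ge0$ and $1\le D\le n$.
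\begin{enumerate}
\item[(a)] Let $G$ and $H$ have at most $n$ vertices each, and let all their components have diameter at most $D$. If the \WL distinguishes $G$ and $H$ within $r$ rounds, then the \LWL distinguishes them within $O(\beta(n,D,r))$ rounds.
\item[(b)] If $r,D\ge c_k$, there are connected labeled graphs $G$ and $H$ with at most $n$ vertices and diameter at most $D$ that the \WL distinguishes within $r$ rounds, while the \PWL and the \LWL need $\Omega(\beta(n,D,r))$ rounds.
\end{enumerate}
In (b), the graphs can be chosen of degree $O(1)$ if $D=n$. For the \LWL, they can also be chosen unlabeled.
\end{theorem}

Setting $D=n$ gives Table~\ref{overview}. Taking $n$ large compared to $r$ gives a bound that does not mention the graphs.

\begin{corollary}\label{uniform}
Any two graphs that the \WL distinguishes within $r\ge1$ rounds are distinguished by the \LWL within $O(r^2)$ rounds if $k=2$, and within $O(2^r)$ rounds if $k\ge3$. Both bounds are asymptotically optimal, already for unlabeled connected graphs of bounded degree.
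\end{corollary}

\xhdr{Local simulates global: outline of Theorem~\ref{main}(a)}
The color $C_i$ of a tuple is determined by the colors of its clusters, that is, of groups of entries more than $\rho_i$ apart. Hence, it suffices to simulate $C_i$ on tuples whose entries are close together. For such a tuple, the local algorithm collects the colors of all nearby replacements in $O(\min\{\rho_i,D\})$ rounds. The distant replacements are accounted for by subtracting the nearby ones from the histogram of the whole graph. This gives the first term of $\beta$. For the second term, we show that global aggregation adds information in only $O(n^e)$ rounds. Each other round costs a single local round. The proof is in Appendix~\ref{upper}.

\xhdr{Local lags behind global: outline of Theorem~\ref{main}(b)}
We encode a run of a counter in parity equations, so that distinguishing the two graphs requires following the run step by step. Consecutive steps can only be taken at different sites, and the sites are far apart. The global algorithm learns once that corresponding variables at different sites agree, and afterwards changes sites in $O(1)$ rounds. The local algorithm has to cover the distance again and again. The proof is in Appendix~\ref{lower}.

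\section{Higher-order neural architectures}

The architectures $\delta$-$k$-\textsf{GNN}, $\delta$-$k$-\textsf{LGNN}, and $\delta$-$k$-\textsf{LGNN}$^+$ of~\cite{MRM20} replace the three updates by learned functions. Their features after $t$ layers are thus determined by $C_t$, $L_t$, and $L_t^+$. Conversely, for every labeled graph and every $t$, there are weights for which the features of the $t$-layer $\delta$-$k$-\textsf{LGNN} induce the same partition as $L_t$~\cite[Theorem~6]{MRM20}. We apply this to the disjoint union of two graphs, and say that a network distinguishes them if their multisets of final features differ.

\begin{corollary}
Let $G$ and $H$ satisfy the size and diameter bounds of Theorem~\ref{main}(a). If an $r$-layer $\delta$-$k$-\textsf{GNN} distinguishes them, then so does some $\delta$-$k$-\textsf{LGNN} with $O(\beta(n,D,r))$ layers. To distinguish the graphs of Theorem~\ref{main}(b), a $\delta$-$k$-\textsf{LGNN} or $\delta$-$k$-\textsf{LGNN}$^+$ needs $\Omega(\beta(n,D,r))$ layers, whatever its width and weights.
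\end{corollary}

\section{Practicality and remaining barriers}

By Corollary~\ref{uniform}, the depth of a local model can be chosen without knowing the size of the input. On graphs of bounded diameter, the slowdown is a constant factor. The counters of the \PWL improve the worst case over labeled graphs by at most a constant factor.

\xhdr{Obstacles}
For $k\ge3$, the depth needed to match a global model grows exponentially, and bounded degree does not prevent this. Moreover, our simulation concerns whole graphs. A bounded number of local rounds cannot reproduce the global color of an individual tuple, since that color already reveals the number of vertices.

\xhdr{Possible solutions}
The multiset $\oms C_i(\phi_j(\bv,u))\mid u\in V(G)\cms$ does not depend on $v_j$. It can be computed once and shared, as in the global aggregations of~\cite{Zha23}. A model that adds this pooling step keeps the sparse cost per round and avoids the slowdown.

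\section{Conclusion}

We determined how many rounds the local $\delta$-$k$-dimensional Weisfeiler-Leman algorithm needs to match a given number of global rounds, up to a factor depending only on $k$. We did not optimize this factor. It also remains open what the exact trade-off is when the degree and the diameter are restricted simultaneously.

\appendix
\section*{Appendix}

\section{Local simulates global: Proof of Theorem~\ref{main}(a)}\label{upper}

\subsection{Splitting global colors}

A \emph{partial tuple} is a map $\bv$ from a subset of $[k]$ to $V(G)$. The definition of $C_i$ extends to partial tuples: if $j$ is outside the domain, then $\phi_j$ adds it, and $[u\in N(v_j)]$ is read as false.

\begin{lemma}\label{basic}
The color $C_i(\bv)$ of a partial tuple determines
\begin{enumerate}
\item[(a)] the color $C_i$ of each restriction of $\bv$, and of each tuple obtained by permuting the coordinates;
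\item[(b)] whether $\dist(v_j,v_l)\le\rho_i$, for all $j,l$ in the domain.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts follow by induction on $i$, the case $i=0$ being clear. For (a), note that $\phi_j(\bv|_J,u)$ is the restriction of $\phi_j(\bv,u)$ to $J\cup\{j\}$, and that the update treats all coordinates alike. For (b) with $k=2$, the distance is at most $\rho_i+1$ if and only if $v_j$ or one of its neighbors is within distance $\rho_i$ of $v_l$. For $k\ge3$, it is at most $2\rho_i$ if and only if a third entry can be placed within distance $\rho_i$ of both $v_j$ and $v_l$.
\end{proof}

\begin{lemma}\label{split}
Let $\bv$ and $\bw$ be partial tuples of $G$ and $H$ with domain $I\,\dot\cup\,J$. Suppose that, in both tuples, every entry in $I$ has distance more than $\rho_i$ from every entry in $J$. If $C_i(\bv|_I)=C_i(\bw|_I)$ and $C_i(\bv|_J)=C_i(\bw|_J)$, then $C_i(\bv)=C_i(\bw)$.
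\end{lemma}
\begin{proof}
We may assume that $I$ and $J$ are nonempty. For $i=0$, there are no equalities or edges between the two parts, so the claim holds. Assume the lemma for $i$ and the hypotheses for $i+1$. Then $C_i(\bv)=C_i(\bw)$, and it remains to match the $j$th multisets for each $j\in[k]$. By symmetry, let $j\notin J$, and put $I'=I\setminus\{j\}$.

Let $f_I,f_J\colon V(G)\to V(H)$ be bijections matching the $j$th multisets in $C_{i+1}(\bv|_I)=C_{i+1}(\bw|_I)$ and in $C_{i+1}(\bv|_J)=C_{i+1}(\bw|_J)$. Let $U_I$ consist of the vertices within distance $\rho_i$ of an entry of $\bv|_{I'}$, together with $N(v_j)$ if $j\in I$. Let $U_J$ consist of the vertices within distance $\rho_i$ of an entry of $\bv|_J$. These sets are disjoint. For $k\ge3$ this holds because $2\rho_i=\rho_{i+1}$. For $k=2$ it holds because $I=\{j\}$ and $1+\rho_i=\rho_{i+1}$. The corresponding sets $U_I',U_J'$ for $\bw$ are also disjoint.

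By Lemma~\ref{basic}(b), we have $f_I(U_I)=U_I'$ and $f_J(U_J)=U_J'$. By Lemma~\ref{basic}(a), both bijections preserve the color $C_i$ of the one-entry tuple $(j\mapsto u)$, for every $u\in V(G)$. Hence, $f_I|_{U_I}\cup f_J|_{U_J}$ extends to a bijection $f\colon V(G)\to V(H)$ preserving these one-entry colors. If $j\in I$, it maps $N(v_j)$ onto $N(w_j)$. Finally, $C_i(\phi_j(\bv,u))=C_i(\phi_j(\bw,f(u)))$ by the induction hypothesis. We apply it to the partition $(I'\cup\{j\},J)$ if $u\in U_I$, to $(I',J\cup\{j\})$ if $u\in U_J$, and to $(I'\cup J,\{j\})$ otherwise.
\end{proof}

\subsection{Simulating one round}

\begin{lemma}\label{gather}
Let $\bv\in V(G)^k$, $\bw\in V(H)^k$, and $j\ne l$.
\begin{enumerate}
\item[(a)] $L_t(\bv)$ determines $\min\{\dist(v_j,v_l),t+1\}$.
\item[(b)] If $\dist(v_j,v_l)\le R$ and $L_{t+R}(\bv)=L_{t+R}(\bw)$, then $L_t(\phi_j(\bv,v_l))=L_t(\phi_j(\bw,w_l))$.
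\item[(c)] If $\dist(v_j,v_l)\le R$ and $L_{t+3R}(\bv)=L_{t+3R}(\bw)$, then there is a bijection $f$ between the balls of radius $R$ around $v_l$ and $w_l$ with $L_t(\phi_j(\bv,u))=L_t(\phi_j(\bw,f(u)))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), move entry $j$ along a shortest path to $v_l$. The isomorphism type forces the matching walk in the other tuple to end at its $l$th entry. For (a), apply this in both directions.

For (c), put $\gamma_\tau(u)=L_\tau(\phi_j(\bv,u))$ for $u\in V(G)$ and $\gamma_\tau(u)=L_\tau(\phi_j(\bw,u))$ for $u\in V(H)$. Let $S_h$ and $S_h'$ be the sets of vertices at distance exactly $h$ from $v_l$ and $w_l$. We show for $h=0,\dots,R$ that $\gamma_{t+2R-h}$ has the same histogram on $S_h$ and $S_h'$. The case $h=0$ is (b).

Let $h<R$ and $\tau=t+2R-h-1$, so that $\tau\ge h+1$. Consider a value $c$ of $\gamma_\tau$ that occurs on $S_{h+1}\cup S_{h+1}'$. By (a), all vertices with this value lie in $S_{h+1}\cup S'_{h+1}$, and they all have the same number $\pi\ge1$ of neighbors in $S_h\cup S'_h$. The number of edges from $S_h$ to vertices with value $c$ is determined by the histogram of $\gamma_{\tau+1}$ on $S_h$. So it equals the corresponding number for $S_h'$. Dividing by $\pi$ completes the induction.
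\end{proof}

Now fix $G$ and $H$ as in Theorem~\ref{main}(a), and put $R_i=\min\{\rho_i,D\}$. A distance in $G$ or $H$ is at most $\rho_i$ if and only if it is at most $R_i$. The \emph{spread} of a tuple is the largest distance between two of its entries. Let $\Sim(i,\Delta,t)$ be the statement
\[
L_t(\bv)=L_t(\bw)\ \Longrightarrow\ C_i(\bv)=C_i(\bw)\qquad\text{for all }\bv\in V(G)^k,\ \bw\in V(H)^k\text{ of spread at most }\Delta.
\]
Note that $\Sim(0,\Delta,0)$ holds for every $\Delta$.

\begin{lemma}\label{step}
Suppose that $\Sim(i,kR_i,t)$ holds and that $G$ and $H$ have the same $L_t$-histogram. Then $\Sim(i+1,\Delta,t+(2k+6)\Delta)$ holds for every integer $\Delta\ge R_i$.
\end{lemma}
\begin{proof}
Put $t'=t+2k\Delta$. We first show $\Sim(i,2\Delta,t')$. Let $\bv$ and $\bw$ have spread at most $2\Delta$ and the same color $L_{t'}$. By Lemma~\ref{gather}(a), they have the same pairwise distances. Join two coordinates if their entries have distance at most $\rho_i$, and call the resulting components of $[k]$ clusters. Given a cluster $I$, choose $l\in I$, and use Lemma~\ref{gather}(b) to replace every entry outside $I$ by the $l$th entry. This yields two tuples with the same color $L_t$ and spread at most $kR_i$. They have the same color $C_i$, so $C_i(\bv|_I)=C_i(\bw|_I)$. Joining the clusters one by one with Lemma~\ref{split} gives $C_i(\bv)=C_i(\bw)$.

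Now let $\bv$ and $\bw$ have spread at most $\Delta$ and the same color $L_{t'+6\Delta}$. We have just seen that $C_i(\bv)=C_i(\bw)$. Fix $j$. It suffices to match the multiset of colors $C_i(\phi_j(\bv,u))$ over $u\in N(v_j)$, and the one over $u\in V(G)$, with their counterparts for $\bw$. For $u\in N(v_j)$ the tuple $\phi_j(\bv,u)$ has spread at most $2\Delta$, and likewise for $\bw$. So the first multisets agree by $L_{t'+1}(\bv)=L_{t'+1}(\bw)$ and $\Sim(i,2\Delta,t')$.

For the second, let $U$ be the set of vertices within distance $R_i$ of some $v_l$ with $l\ne j$, and define $U'$ in the same way for $\bw$. Fix $l\neq j$. The sets $U$ and $U'$ lie in the balls of radius $2\Delta$ around $v_l$ and $w_l$. Lemma~\ref{gather}(c) gives a bijection $f$ between these balls that preserves $L_{t'}$ of the replaced tuples. By Lemma~\ref{gather}(a), $f(U)=U'$. Replacements from $U$ and $U'$ give tuples of spread at most $2\Delta$. Hence
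\begin{equation}\label{match}
C_i(\phi_j(\bv,u))=C_i(\phi_j(\bw,f(u)))
\end{equation}
for all $u\in U$.

The diagonal tuples $(u,\dots,u)$ have spread $0$ and are recognized by their color. The two hypotheses therefore imply that $C_i$ has the same histogram on the diagonal tuples of $G$ and $H$, and thus on the one-entry tuples $(j\mapsto u)$. By~\eqref{match}, $f|_U$ preserves one-entry colors. So it extends to a bijection $V(G)\to V(H)$ that preserves them. This extension also satisfies~\eqref{match} for $u\notin U$, by Lemma~\ref{split} for the partition $([k]\setminus\{j\},\{j\})$.
\end{proof}

\subsection{Most rounds need no global information}

The next lemma is due to D\"oring and Neuen~\cite{DN26}, with the better bound $5(N-1)$. We include a short proof of the version we need.

\begin{lemma}\label{chain}
Let $A_0\subseteq A_1\subseteq\cdots$ be subspaces of $\mathbb C^{N\times N}$ that contain the identity and are closed under adjoints. Suppose that $XY\in A_{i+1}$ for all $X,Y\in A_i$. Then $A_i\ne A_{i+1}$ for at most $12N$ indices $i$.
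\end{lemma}
\begin{proof}
After deleting repetitions, we may assume $A_0\subsetneq\dots\subsetneq A_h=A_{h+1}=\cdots$. A $*$-subalgebra $\mathcal B$ containing the identity is isomorphic to a direct sum of full matrix algebras. It has a basis of matrix units $E^a_{xy}$, where $a$ ranges over the blocks and $x,y\in[s_a]$, with $(E^a_{xy})^*=E^a_{yx}$. Put $\Phi(\mathcal B)=\sum_a(2s_a-1)$, so that $1\le\Phi(\mathcal B)\le2N$. We show that if $\mathcal B\subseteq A_i$ with $i<h$, then for some $g\ge1$ there is such an algebra $\mathcal B'\subseteq A_{i+6g}$ with $\Phi(\mathcal B')\ge\Phi(\mathcal B)+g$. Starting from the scalar matrices, this gives $h\le12N$.

Take $X\in A_{i+1}\setminus\mathcal B$. Some $Y=E^a_{1x}XE^b_{y1}\in A_{i+3}$ lies outside $\mathcal B$. Suppose first that $a\ne b$ and that $YY^*$ and $Y^*Y$ are multiples of $E^a_{11}$ and $E^b_{11}$. Then the matrices $E^a_{x1}YE^b_{1y}\in A_{i+5}$, for all $x,y$, and their adjoints merge the two blocks. This raises $\Phi$ by one.

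Otherwise, after possibly exchanging $a$ and $b$, there is a Hermitian $Z=E^a_{11}ZE^a_{11}\in A_{i+4}$ that is not a multiple of $E^a_{11}$. Indeed, take $YY^*$ or $Y^*Y$ if $a\ne b$, and $Y+Y^*$ or $\sqrt{-1}\,(Y-Y^*)$ if $a=b$. Let $Z$ have $g+1\ge2$ distinct eigenvalues on the range of $E^a_{11}$. The corresponding spectral projections $Q$ are linear combinations of $E^a_{11},Z,\dots,Z^g$, so they lie in $A_{i+4+\lceil\log g\rceil}$. The matrices $E^a_{x1}QE^a_{1y}\in A_{i+6g}$ split block $a$ into $g+1$ blocks of size $s_a$. This raises $\Phi$ by at least $g$.
\end{proof}

For a $(k-1)$-tuple $\bz$, let $F_i(\bz)$ be the multiset of the colors $C_i(\bz,u)$ over all vertices $u$. It determines $F_{i-1}(\bz)$. Call $i\ge1$ \emph{quiet} if $F_{i-1}$ and $F_i$ induce the same partition of $V(G)^{k-1}$.

\begin{lemma}\label{quiet}
All but $O(n^e)$ indices are quiet.
\end{lemma}
\begin{proof}
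For $k=2$, a partition of $V(G)$ can be properly refined fewer than $n$ times. For $k\ge3$, consider matrices indexed by pairs $(\by,a)\in V(G)^{k-3}\times V(G)$. Let $A_i$ consist of the matrices whose entry at $((\by,a),(\by',b))$ is zero for $\by\ne\by'$ and is a function of $F_i(\by,a,b)$ for $\by=\by'$. Its dimension is the number of classes of $F_i$. It contains the identity, and it is closed under adjoints by Lemma~\ref{basic}(a).

The color $C_{i+1}(\by,a,b,u)$ determines both $F_i(\by,a,u)$ and $F_i(\by,u,b)$. Summing over $u$, the entry at $((\by,a),(\by,b))$ of a product of two matrices from $A_i$ is a function of $F_{i+1}(\by,a,b)$. So Lemma~\ref{chain} applies with $N\le n^{k-2}$.
\end{proof}

\subsection{The three bounds}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Since $\beta$ is monotone in $r$, we may assume that $r$ is the first round in which the \WL distinguishes $G$ and $H$. The color $C_{r+k}(\bv)$ determines the $C_r$-histogram of the whole graph, as one sees by replacing the $k$ entries in turn. Hence, no tuple of $G$ has the same color $C_{r+k}$ as a tuple of $H$. Looking at diagonal tuples, we conclude that $\Sim(r+k,0,T)$ is false whenever the $L_T$-histograms agree. For each of the first two bounds, we assume that the histograms agree at a suitable time $T$ and derive $\Sim(r+k,0,T)$.

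\emph{First bound.} Put $t_0=0$, $t_{i+1}=t_i+(2k+6)kR_{i+1}$, and $T=t_{r+k}$. By induction, Lemma~\ref{step} gives $\Sim(i,kR_i,t_i)$ for all $i\le r+k$. Since $R_{i+1}\le2R_i$, we have $T=O(\sum_{i=0}^rR_i)$.

\emph{Second bound.} Put $t_0=0$. Let $t_{i+1}=t_i+1$ if $i$ is quiet and $i\le r-2$, and $t_{i+1}=t_i+(2k+6)D$ otherwise. By Lemma~\ref{quiet}, $T=t_{r+k}\le r+O(Dn^e)$. We show $\Sim(i,D,t_i)$ by induction. This statement covers all tuples of finite spread, so Lemma~\ref{step} handles the steps of the second kind.

Let $i\le r-2$ be quiet. We first check that
\begin{equation}\label{transfer}
F_{i-1}(\bz)=F_{i-1}(\bz')\ \Longrightarrow\ F_i(\bz)=F_i(\bz')\qquad\text{for }\bz\in V(G)^{k-1},\ \bz'\in V(H)^{k-1}.
\end{equation}
The $C_{i+1}$-histograms agree by the choice of $r$. So some $\bz''\in V(G)^{k-1}$ has $F_i(\bz'')=F_i(\bz')$. Then $F_{i-1}(\bz'')=F_{i-1}(\bz)$, and quietness gives $F_i(\bz'')=F_i(\bz)$.

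Now let $\bv$ and $\bw$ have finite spread and the same color $L_{t_i+1}$. Replacing an entry by a neighbor keeps the spread finite. So $\Sim(i,D,t_i)$ shows that $C_i(\bv)=C_i(\bw)$ and that the multisets of $C_i$-colors over $N(v_j)$ and $N(w_j)$ agree. The equality $C_i(\bv)=C_i(\bw)$ implies that the multisets of $C_{i-1}$-colors over all replacements of entry $j$ agree. By~\eqref{transfer} and Lemma~\ref{basic}(a), so do the multisets of $C_i$-colors. Hence $C_{i+1}(\bv)=C_{i+1}(\bw)$.

\emph{Third bound.} By the first bound, the \LWL distinguishes $G$ and $H$ eventually. Its partition of $V(G)^k\,\dot\cup\,V(H)^k$ is stable after at most $2n^k$ rounds.
\end{proof}

\section{Local lags behind global: Proof of Theorem~\ref{main}(b)}\label{lower}

Let $\lambda(\ell)=2\ell$ if $k=2$, and $\lambda(\ell)=\log\ell$ if $k\ge3$.

\begin{proposition}\label{family}
There is an integer $K$, depending only on $k$, with the following property. Let $(d,g)$ be $(k,k)$ or $(k-1,e)$, and let $m\ge2$, $2\le s\le m^g$, and $\ell\ge1$ be integers. Then there are connected labeled graphs $G$ and $H$ with at most $K(m+\ell)$ vertices such that
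\begin{enumerate}
\item[(a)] the \WL distinguishes them within $\lambda(\ell)+Ks$ rounds, even if the labels are deleted;
\item[(b)] the \PWL needs at least $s-1$ rounds if $d=k$, and at least $2\ell\lfloor s/(k+1)\rfloor$ rounds if $d=k-1$.
\end{enumerate}
The graphs can be chosen to have degree at most $K$. Alternatively, they can be chosen to have diameter at most $2\ell+6$.
\end{proposition}

\subsection{Construction}

\xhdr{The counter}
For $0<t<s$, let $t_1,\dots,t_g$ be the base-$m$ digits of $t$. If $d=g+1$, which happens exactly when $d=k-1\ge2$, let $t_{d}$ be their sum modulo $m$. For $j\in[d]$, define the \emph{counter states}
\[
q_j(0)=(j,\mathsf{start}),\qquad q_j(t)=(j,\,t_j,\,t\bmod(k+1))\quad(0<t<s),\qquad q_j(s)=(j,\mathsf{stop}).
\]
States of the middle kind are \emph{inner}, and their last entry is their \emph{phase}. There are $O(\min\{m,s\})$ counter states. Put $q(t)=\{q_1(t),\dots,q_d(t)\}$.

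Define \emph{letters} $a_0,\dots,a_{s-1}$ as follows. Let $a_0=\mathsf{start}$. For $0<t<s$, let $a_t$ be the list of the truth values $[t_j=m-1]$ and $[t_j=(s-1)_j]$ for $j\in[d]$. The \emph{counter arcs} are the triples $(q_j(t),a_t,q_j(t+1))$ for $0\le t<s$ and $j\in[d]$. Different steps $t$ may give the same arc. We need three properties.
\begin{enumerate}
\item[(C1)] Every state has at most one outgoing and at most one incoming arc with a given letter.
\item[(C2)] If every state in $q(t)$ has an outgoing arc with letter $a$, then $a=a_t$.
\item[(C3)] If $t\ne t'$ and $q(t)\cap q(t')\ne\emptyset$, then $q(t)\cup q(t')$ consists of more than $k$ inner states of the same phase.
\end{enumerate}
For (C1), the letters $a_0$ and $a_{s-1}$ each occur in only one step. Any other letter specifies the carries, and hence the amount by which each $t_j$ changes modulo $m$. For (C2), an inner state $q_j(t)$ determines the two truth values with index $j$, and start states have only the letter $\mathsf{start}$. For (C3), a shared state is inner and fixes the phase. If $d=k$, the two sets differ in at least one component. If $d=k-1\ge2$, the checksum makes them differ in at least two. If $d=1$, they cannot intersect.

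For every counter state $q$, add an \emph{auxiliary state} $\hat q$ and an arc $(\hat q,\mathsf{out},q)$. Arrange the auxiliary states in a directed path whose arcs have the letter $\mathsf{next}$. Its first state is the \emph{root}. Properties (C1)--(C3) still hold. There are at most $4^k+3$ letters, and no arc is a loop.

\xhdr{The equations}
Fix a prime $P\ge(2k+1)(4^k+3)$, and let $\Gamma=[2k+1]\times\FF_P$. The $P^2$ lines $\{(x,\mu x+\nu)\mid x\in[2k+1]\}$, for $\mu,\nu\in\FF_P$, have $2k+1$ points each, and any two share at most one point. There are enough of them to assign distinct lines $S_{a,i}$ to all pairs of a letter $a$ and an index $i\in\Gamma$.

Take a variable $x_{q,i}$ over $\FF_2$ for every state $q$ and every $i\in\Gamma$. For every arc $(q,a,q')$ and every $i\in\Gamma$, the \emph{gate} $(q,a,i)$ is the equation
\[
x_{q',i}+\sum_{y\in S_{a,i}}x_{q,y}=0.
\]
It is well defined by (C1). Its \emph{head} is $x_{q',i}$, and its other $2k+1$ variables form its \emph{body}. Put $X_{t,i}=\sum_{j=1}^dx_{q_j(t),i}$. The $d$ gates $(q_j(t),a_t,i)$, for $j\in[d]$, sum to
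\begin{equation}\label{gatesum}
X_{t+1,i}+\sum_{y\in S_{a_t,i}}X_{t,y}=0.
\end{equation}
The \emph{start equations} are $X_{0,i}=0$ for $i\in\Gamma$. The \emph{stop equation} is $X_{s,i_0}=b$, for a fixed $i_0\in\Gamma$ and a bit $b$.

\xhdr{The base graph}
We call the vertices of the base graph $B$ \emph{nodes}. Each node has a set of variables as its \emph{scope}, and it may carry an equation. The graph has $k+1$ \emph{sites}, numbered $0,\dots,k$. Put $\site(t)=t\bmod(k+1)$ if $d=k-1$, and $\site(t)=0$ if $d=k$.
\begin{enumerate}
\item Every site has a \emph{variable node} with scope $\{x\}$ for each variable $x$. It also has a node for each gate with letter $\mathsf{next}$ or $\mathsf{out}$.
\item The gate $(q_j(t),a_t,i)$ has a single node, which lies in $\site(t)$. This site is determined by $q_j(t)$. Each start equation has a node in site $0$, and the stop equation has a node in $\site(s)$.
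\item The scope of a node with an equation is the set of variables of that equation. The node is adjacent to the nodes of these variables in its own site.
\item For each variable $x$ of the root, add a \emph{center} and join it to each of the $k+1$ nodes of $x$ by a path of length $\ell$. All new nodes are variable nodes with scope $\{x\}$. Add a \emph{hub} with empty scope, adjacent to all centers.
\item In the small-diameter version only, add to each site a node with empty scope, adjacent to all other nodes of that site.
\end{enumerate}
Nodes in different sites have distance at least $2\ell$. The scopes have two further properties.
\begin{enumerate}
\item[(B1)] No scope contains variables of two different inner states of the same phase.
\item[(B2)] If the scope of a node contains $x_{q,y}$ and $x_{q,y'}$ for distinct $y,y'\in S_{a,i}$, then the node carries the gate $(q,a,i)$.
\end{enumerate}
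The first holds because an arc between inner states changes the phase. For the second, two variables of one state occur together only in the body of a gate, and two points determine the line.

\xhdr{The graphs}
The vertices of $G_b$ are the pairs $(p,\alpha)$, where $p$ is a node and $\alpha\colon\scope(p)\to\FF_2$ satisfies the equation of $p$, if there is one. Such a vertex has label $p$, and we say that it lies \emph{over} $p$. Two vertices are adjacent if their nodes are adjacent and their assignments agree on the common variables. Put $G=G_0$ and $H=G_1$.

Both graphs have $O(m+\ell)$ vertices. Without item~5, they have bounded degree by (C1). A vertex over an equation node has exactly one neighbor over each adjacent variable node. A vertex over a variable node has a neighbor over each adjacent gate node. Hence, every vertex reaches the hub, by following $\mathsf{out}$ and $\mathsf{next}$ gates backwards and then a path from item~4. So the graphs are connected. With item~5, every vertex is within distance $\ell+3$ of the hub.

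A \emph{position} is a $k$-tuple $\bp$ of nodes, and $\scope(\bp)$ is the union of their scopes. Every tuple of vertices lies over a position, which is determined by its initial color.

\subsection{The global algorithm is fast}

\begin{lemma}\label{fast}
The \WL distinguishes $G$ and $H$ within $\lambda(\ell)+O(s)$ rounds.
\end{lemma}
\begin{proof}
Let $\bv\in V(G)^k$ and $\bw\in V(H)^k$ have the same initial color. At each variable node in their position, define the \emph{difference} as the sum of the bits that $\bv$ and $\bw$ hold there. If the node occurs more than once, the equality type ensures that all occurrences give the same difference. Call a set $U$ of at most $k$ variable nodes \emph{certified at round $t$} if the differences on $U$ sum to zero whenever $C_t(\bv)=C_t(\bw)$ and the position contains $U$. We use three rules.

\emph{Rule 1. If $U$ and $U'$ are certified at round $t$, $U\cap U'=\{u\}$, and $|U\cup U'|\le k$, then their symmetric difference is certified at round $t+1$.}
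The symmetric difference has fewer than $k$ nodes. Move a spare entry to a vertex over $u$, and add the two sums.

\emph{Rule 2. Take at most $k$ gate nodes with the same letter $a$ and index $i$, no two adjacent to a common variable node. Suppose that for each $y\in S_{a,i}$ the set of their body nodes with index $y$ is certified at round $t$. Then the set of their head nodes is certified at round $t+2k$.}
Move one entry from each head node to a neighbor over the gate node. Let $\alpha_j$ and $\alpha_j'$ be the assignments reached in $G$ and $H$ at the $j$th gate. Their sum satisfies the gate, and its value at the head is the original difference. For each $y$, we can move these entries on to their unique neighbors over the body nodes with index $y$. This shows that the values of the $\alpha_j+\alpha_j'$ at these body variables sum to zero. Summing over $y$ proves the rule.

\emph{Rule 3. The nodes of a root variable in two different sites form a pair that is certified within $\lambda(\ell)+2$ rounds.}
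They are joined by a path of length $2\ell$. Vertices over consecutive nodes of this path are adjacent exactly when their bits agree. So consecutive pairs are certified at round $0$. For $k=2$, moving one entry along the path increases the certified distance by one per round. For $k\ge3$, Rule~1 doubles it in every round.

Starting from Rule~3, apply Rule~2 to two copies of each $\mathsf{next}$ gate along the auxiliary path, and then to two copies of each $\mathsf{out}$ gate. After $\lambda(\ell)+O(s)$ rounds, the nodes of any variable in any two sites form a certified pair.

Let $U_{t,i}^c$ be the set of nodes of the variables of $X_{t,i}$ in site $c$. Each $U^0_{0,i}$ is certified at round $1$. If $d=1$, this holds because the bit of a vertex is $0$ exactly when it has a neighbor over the start node. If $d\ge2$, move one entry from $U^0_{0,i}$ to a neighbor over the start node, reaching assignments $\alpha$ and $\alpha'$. By the adjacencies, $\alpha+\alpha'$ lists the differences on $U^0_{0,i}$, and its values sum to zero.

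Suppose that $U_{t,i}^{\site(t)}$ is certified for all $i$. Then Rule~2 certifies all $U_{t+1,i}^{\site(t)}$ within $2k$ more rounds. If $d=k$, the site does not change. If $d=k-1$, then $d$ applications of Rule~1 with the certified pairs carry these sets to $\site(t+1)$, one node at a time. So $U=U^{\site(s)}_{s,i_0}$ is certified at some round $T=\lambda(\ell)+O(s)$.

Let $\bv$ be a diagonal tuple of $G$ over the stop node. A tuple $\bw$ of $H$ with the same color $C_{T+k}$ would also be diagonal over that node. Moving $d$ entries to their neighbors over $U$ would give differences that sum to $1$, a contradiction. So the color of $\bv$ does not occur in $H$.
\end{proof}

The labels can be removed by counting homomorphisms, following Dvo\v{r}\'ak~\cite{Dvo10} and Roberson~\cite{Rob22}.

\begin{lemma}\label{unlabeled}
If the \WL distinguishes $G$ and $H$ within $r$ rounds, then it also does so after their labels are deleted.
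\end{lemma}
\begin{proof}
A \emph{term} is a function of $\bv$ built from the constant $1$ and the atoms $[v_j=v_l]$, $[v_j\in N(v_l)]$, and $[v_j\text{ has label }p]$. The operations are products and the two summations $\sum_{u\in V}f(\phi_j(\bv,u))$ and $\sum_{u\in N(v_j)}f(\phi_j(\bv,u))$, where $V$ is the vertex set. The \emph{depth} of a term is the nesting depth of its summations.

The color $C_r$ determines every term of depth at most $r$. Conversely, on the finite set $V(G)^k\,\dot\cup\,V(H)^k$, these terms span the indicator functions of the $C_r$-colors. Indeed, by induction they span the indicators of the $C_{r-1}$-colors and all multiplicities occurring in $C_r$. So they separate the $C_r$-colors, and they are closed under products.

Hence, some term of depth at most $r$ has different sums over $V(G)^k$ and $V(H)^k$. Such a sum counts the ways of assigning vertices to the $k$ entries and to all summation indices, subject to a conjunction of atoms. Group these ways by the induced assignment $\psi$ of nodes. For fixed $\psi$, either there are none in both graphs, or they are the solutions of a linear system over $\FF_2$. This system has the same left-hand side for $G$ and $H$, and it is homogeneous for $G$. So the count for $G$ is at least the count for $H$ for every $\psi$, and it is larger for some $\psi_0$.

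Replace all label atoms by $1$. The counts for $\psi_0$ do not change, and the inequality still holds for every $\psi$. The new term has different sums on the two graphs, and it is determined by the colors $C_r$ of the unlabeled graphs.
\end{proof}

Lemmas~\ref{fast} and~\ref{unlabeled} prove Proposition~\ref{family}(a).

\subsection{The local algorithm is slow}

Call two positions \emph{adjacent} if one arises from the other by moving one entry along an edge of $B$. For $0\le t<s$, let $Z_t$ be the set of positions that, for some $i$, contain the nodes of all $d$ gates $(q_j(t),a_t,i)$. Let $\theta_t(\bp)$ be the least length of a walk on positions that visits $Z_0,\dots,Z_{t-1}$ in this order and ends at $\bp$. The walk may start anywhere and may visit several sets at the same moment. Then $\theta_0=0$, and
\begin{equation}\label{theta}
|\theta_t(\bp)-\theta_t(\bp')|\le1\ \text{ for adjacent }\bp,\bp',\qquad\theta_{t+1}(\bp)=\theta_t(\bp)\ \text{ for }\bp\in Z_t.
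\end{equation}

Put $\Lambda=\min_{\bp}\theta_s(\bp)$. If $d=k$, a position in $Z_t$ determines $q(t)$. So the sets $Z_t$ are disjoint, and $\Lambda\ge s-1$. If $d=k-1$, a walk through $k+1$ consecutive sets $Z_t$ meets all $k+1$ sites. One of its $k$ entries must then travel between two sites. So $\Lambda\ge2\ell\lfloor s/(k+1)\rfloor$. It remains to show that the \PWL needs at least $\Lambda$ rounds.

\xhdr{What a position knows}
Let $0\le\tau<\Lambda$. The \emph{facts} at $(\bp,\tau)$ are those of the following equations whose variables all lie in $\scope(\bp)$:
\begin{itemize}
\item the equations $X_{t,i}=0$ with $\theta_t(\bp)\le\tau$, which forces $t<s$;
\item the equation $X_{s,i_0}=1$.
\end{itemize}
Let $E_\tau(\bp)$ be the system, in the variables $\scope(\bp)$, of these facts and the gates that have a node in $\bp$. It grows with $\tau$, and it contains the equation in $H$ of every node in $\bp$.

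\begin{claim}\label{disjoint}
If $X_{t,i}$ and $X_{t',i'}$ have all their variables in $\scope(\bp)$ and $q(t)\cap q(t')\ne\emptyset$, then $t=t'$. In particular, distinct facts at $(\bp,\tau)$ have no variable in common.
\end{claim}
\begin{proof}
Otherwise, by (C3), $\scope(\bp)$ contains variables of more than $k$ inner states of one phase. This contradicts (B1).
\end{proof}

\begin{claim}\label{redundant}
Let $c$ be a gate in $E_\tau(\bp)$ such that more than $k$ of its body variables occur in facts. Then $c$ is a sum of other members of $E_\tau(\bp)$, and its head occurs in a fact with right-hand side $0$.
\end{claim}
\begin{proof}
Let $c=(q,a,i)$. The state $q$ has an outgoing arc, so it is not a stop state. By Claim~\ref{disjoint}, the facts in question are $X_{t,y}=0$ for a single $t$ with $q\in q(t)$ and for more than $k$ indices $y\in S_{a,i}$. For each $j\in[d]$, one of the $k$ nodes of $\bp$ has two of the corresponding variables $x_{q_j(t),y}$ in its scope. By (B2), this node carries the gate $(q_j(t),a,i)$. By (C2), $a=a_t$. So $\bp\in Z_t$, and $\theta_{t+1}(\bp)=\theta_t(\bp)\le\tau$ by~\eqref{theta}.

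All variables of these $d$ gates lie in $\scope(\bp)$. Therefore $X_{t+1,i}=0$ and all equations $X_{t,y}=0$ with $y\in S_{a,i}$ are facts. By~\eqref{gatesum}, their sum equals the sum of the $d$ gates, one of which is $c$.
\end{proof}

\begin{claim}\label{solvable}
The system $E_\tau(\bp)$ has a solution.
\end{claim}
\begin{proof}
Otherwise, some subset sums to $0=1$. It contains the fact $X_{s,i_0}=1$. By Claim~\ref{disjoint}, the variable $x_{q_1(s),i_0}$ must cancel against a gate $c$ in the subset. It is the head of $c$, since stop states have no outgoing arcs. The $2k+1$ body variables of $c$ must cancel as well. By (B2), at most $k-1$ of them occur in other gates, so more than $k$ occur in facts. By Claim~\ref{redundant}, the head of $c$ occurs in a second fact. This contradicts Claim~\ref{disjoint}.
\end{proof}

\begin{claim}\label{extend}
Let $\bp$ and $\bp'$ be adjacent, and let $\tau+1<\Lambda$. Every solution of $E_{\tau+1}(\bp)$ agrees on $\scope(\bp)\cap\scope(\bp')$ with some solution of $E_\tau(\bp')$.
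\end{claim}
\begin{proof}
Put $Y=\scope(\bp')\setminus\scope(\bp)$. Consider a sum of members of $E_\tau(\bp')$ in which all variables of $Y$ cancel. By linear algebra, it suffices to show that every such sum is also a sum of members of $E_{\tau+1}(\bp)$.

At most one gate $c$ of $E_\tau(\bp')$ has no node in $\bp$. All other gates belong to $E_{\tau+1}(\bp)$ and avoid $Y$. Suppose that $c$ exists and occurs in the sum. By (B2), each node of $\bp$ has at most one body variable of $c$ in its scope. So more than $k$ body variables lie in $Y$. These must cancel against facts. By Claim~\ref{redundant}, we can rewrite the sum without $c$.

The sum now consists of facts and of gates that avoid $Y$. By Claim~\ref{disjoint}, a variable of $Y$ in one of these facts could not cancel. So the facts avoid $Y$ as well. By~\eqref{theta}, they are facts at $(\bp,\tau+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{family}(b)]
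For a vertex $z=(p,\alpha)$ and an assignment $\sigma$ defined on $\scope(p)$, put $z+\sigma=(p,\alpha+\sigma|_{\scope(p)})$. If $\sigma$ solves $E_\tau(\bp)$, then $\bv\mapsto\bv+\sigma$ is a bijection from the tuples of $G$ over $\bp$ to the tuples of $H$ over $\bp$. We show by induction on $\tau<\Lambda$ that
\begin{equation}\label{invariant}
L^+_\tau(\bv)=L^+_\tau(\bv+\sigma)
\end{equation}
for all such $\bp$, $\sigma$, and $\bv$. For $\tau=0$, adding $\sigma$ preserves labels, equalities, and edges.

Let $\sigma$ solve $E_{\tau+1}(\bp)$, and put $\bw=\bv+\sigma$. Since $\sigma$ also solves $E_\tau(\bp)$, we have $L^+_\tau(\bv)=L^+_\tau(\bw)$. Fix $j$ and a node $u$ adjacent to $p_j$. Let $\sigma'$ be the solution of $E_\tau(\phi_j(\bp,u))$ given by Claim~\ref{extend}. The map $z\mapsto z+\sigma'$ is a bijection between the vertices of $G$ and $H$ over $u$. As $\sigma$ and $\sigma'$ agree on their common variables,
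\[
\phi_j(\bv,z)+\sigma'=\phi_j(\bw,z+\sigma')\qquad\text{and}\qquad z\in N(v_j)\iff z+\sigma'\in N(w_j).
\]
By the induction hypothesis, $L^+_\tau(\phi_j(\bv,z))=L^+_\tau(\phi_j(\bw,z+\sigma'))$ for all $z$ over $u$. Colors determine labels, so $\#_\tau^j(\bv,z)$ and $\#_\tau^j(\bw,z+\sigma')$ count only vertices over $u$, and they are equal too. Combining these bijections over all $u$ matches the $j$th multisets of $\bv$ and $\bw$. This proves~\eqref{invariant}.

By Claim~\ref{solvable}, we can choose a solution for every position. This gives a bijection $V(G)^k\to V(H)^k$ that preserves $L^+_\tau$. So the histograms agree for all $\tau<\Lambda$.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Put
\[
m=\lfloor n/(2K)\rfloor,\qquad\ell_0=\min\{m,\lfloor(D-6)/2\rfloor\},\qquad r_0=\lfloor r/(K+2)\rfloor,\qquad S=\sum_{i=0}^r\min\{\rho_i,D\}.
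\]
For large enough $c_k$, we have $m,r_0\ge k+1$ and $\ell_0\ge1$. Moreover, $m=\Theta(n)$, $r_0=\Theta(r)$, and $\ell_0=\Theta(D)$. Each choice below satisfies $\ell\le\ell_0$, $k+1\le s\le m^g$, and $\lambda(\ell)+Ks\le r$. So the small-diameter graphs of Proposition~\ref{family} have at most $n$ vertices and diameter at most $D$, and the \WL distinguishes them within $r$ rounds.

First, take $d=k$, $\ell=1$, and $s=\min\{m^k,r_0\}$. The \PWL then needs $\Omega(\min\{r,n^k\})$ rounds.

Second, take $d=k-1$, so that the \PWL needs $\Omega(\ell s)$ rounds. We choose $\ell$ and $s$ with $\ell s=\Omega(\min\{S,Dn^e\})$. For $k=2$, let $\ell=\min\{\ell_0,r_0\}$ and $s=\min\{m,r_0\}$. Then $\ell s=\Omega(\min\{r,D\}\min\{r,n\})$. This is $\Omega(S)$ for $r\le n$ and $\Omega(Dn)$ for $r\ge n$. For $k\ge3$, let
\[
\ell=\min\{\ell_0,\,2^{r-K(k+1)}\},\qquad s=\min\{m^{k-2},\,\lfloor(r-\log\ell)/K\rfloor\}.
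\]
Since $\ell=\Theta(\min\{D,2^r\})$, every term of $S$ is $O(\ell)$. The terms with $i\le\log\ell$ sum to at most $2\ell$. Hence $S=O(\ell(r-\log\ell))$. If $s=\lfloor(r-\log\ell)/K\rfloor$, this gives $\ell s=\Omega(S)$. Otherwise, $(r-\log\ell)/K>m^{k-2}\ge k+1$. This forces $\ell=\ell_0$, and so $\ell s=\Omega(Dn^{k-2})$.

Since $\min\{r,n^k\}+\min\{S,Dn^e\}\ge\beta(n,D,r)$, one of the two pairs needs $\Omega(\beta(n,D,r))$ rounds. If $D=n$, the diameter condition holds for all connected graphs with at most $n$ vertices, and we use the bounded-degree version. Finally, the colors of the \PWL on the labeled graphs determine those of the \LWL, both with and without labels. Together with Proposition~\ref{family}(a), this gives the statements about the \LWL.
\end{proof}

\end{document}
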